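\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\ub}{{\bf u}}
\newcommand{\Sb}{\mathbb{S}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\tI}{\widetilde{\mathcal{I}}}
\newcommand{\tF}{\widetilde F}
\DeclareMathOperator{\csch}{csch}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title{Optimal eigenvalue bounds for projection method based preconditioners on rectangular staggered grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the pressure-correction projection preconditioner, with exact subdomain solves, for the constant coefficient Stokes equations with Dirichlet boundary conditions on uniform staggered grids. On a rectangle, we prove that for every time step the smallest eigenvalue of the preconditioned system exceeds $\beta_h^2$, where $\beta_h$ is the inf-sup constant of the same grid. If the cells are square, then $\beta_h$ exceeds the inf-sup constant $\beta(\Omega)$ of the continuous problem and converges to it, so $\beta(\Omega)^2$ is the best lower bound that is uniform in the mesh size and the time step. If the viscous length of one time step is at most $1/(2\pi)$ times the shorter side, the best bound is $1/2-1/\pi$, whatever the aspect ratios of the rectangle and of the cells. For boxes in any dimension, the smallest eigenvalue is determined up to an explicit factor depending only on the dimension.
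\end{abstract}

\begin{keywords}
projection method, preconditioning, Stokes equations, staggered grid, inf-sup constant
\end{keywords}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{OPTIMAL BOUNDS FOR PROJECTION PRECONDITIONERS}{OPTIMAL BOUNDS FOR PROJECTION PRECONDITIONERS}

\section{Introduction}
We are concerned with the Stokes equations
\begin{equation}\label{stokes}
\rho\,\partial_t\ub-\mu\Delta\ub+\nabla p={\bf f},\qquad -\nabla\cdot\ub=0
\qquad\mbox{in }\Omega=\prod_{i=1}^d(0,L_i),
\end{equation}
with $\ub=0$ on $\partial\Omega$. The density $\rho\ge0$ and the viscosity $\mu>0$ are constants, and $d\ge2$. An implicit time step on a staggered (MAC) grid \cite{HW} leads to a saddle point system that depends on the physical data only through $\alpha=\rho/(\mu\Delta t)$. The number $\epsilon=\alpha^{-1/2}$ is the viscous length of one step, and $\alpha=0$ is the steady problem.

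Griffith \cite{Gr} proposed to precondition this system by one step of a projection method. The resulting spectrum is governed by the Cahouet--Chabard approximation \cite{CC} of the Schur complement. Robustness of this approximation has been established in several settings \cite{BP,KO,MW,OPR}, with constants that depend on the domain and are not identified sharply. For the MAC scheme in two dimensions, Cai \cite{Cai} showed that the steady spectrum lies in $\{0\}\cup[\beta^2,1]$, where $\beta$ is a mesh independent inf-sup constant, and that at most $4(n-1)$ eigenvalues differ from $1$ on an $n\times n$ grid. The same interval is stated there for the unsteady problem, but the argument for its lower end has a gap (Remark 2 below). The value of $\beta$ is not determined in \cite{Cai}. MAC inf-sup constants were computed numerically in \cite{AC}, and the dependence of the inf-sup constant on the aspect ratio was analyzed in \cite{CO}. For the continuous problem on a rectangle one has $\beta(\Omega)^2\le c_*$ \cite{St,CCDL}, where
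$$
c_*=\frac12-\frac1\pi=0.18169\ldots,
$$
and Liu \cite{Liu} recently proved equality for the square. That theorem concerns the steady continuous problem. It gives no bound on a given grid, since discrete inf-sup constants can stay below the continuous one even in the limit \cite{BCDG}, and it gives no bound for $\alpha>0$.

In this work we find the optimal constants for the two dimensional discrete problem. Let $\lambda_h(\alpha)$ be the smallest eigenvalue of the preconditioned system, with the constant pressure removed, so that $\beta_h^2=\lambda_h(0)$. Let $H=\min_iL_i$ and $L_{\max}=\max_iL_i$. The grids are uniform in each direction, with at least two cells per direction. The results are as follows.
\begin{itemize}
\item On every rectangle, $\lambda_h(\alpha)>\beta_h^2$ for all $\alpha>0$ (Theorem \ref{th:unsteady}). For square cells, $\beta_h>\beta(\Omega)$ and $\beta_h\to\beta(\Omega)$ (Theorem \ref{th:steady}). Thus, for square cells,
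$$
\beta(\Omega)^2<\beta_h^2<\lambda_h(\alpha),\qquad \inf_{h,\ \alpha>0}\lambda_h(\alpha)=\beta(\Omega)^2 .
$$
\item On every rectangle, with cells of any shape, $\lambda_h(\alpha)>c_*$ if $\epsilon\le H/(2\pi)$. The constant is optimal for each such rectangle and each such $\epsilon$ (Theorem \ref{th:small}). In contrast, the bound $\beta^2$ tends to zero as the rectangle becomes long.
\item On every box in $\mathbb R^d$, with $\Theta=\alpha H^2+8H^2/L_{\max}^2$,
$$
c_*^{\,d-1}\min\{1,\Theta/48\}\le\lambda_h(\alpha)\le\min\{1,\Theta/6\}
$$
(Theorem \ref{th:box}). These constants are not claimed to be optimal.
\end{itemize}

The proofs start from a reduction to the boundary, for which there are several precedents. The steady MAC Schur complement is written as a low rank correction in \cite{PMOI}. Two families of Fourier modes, split into four symmetry classes, are classical for the biharmonic equation on a rectangle, both in the superposition method and Koialovich's infinite systems (see \cite{Me,ABB}) and in capacitance matrix solvers \cite{Bj}. Our sign change arguments are of the kind used in total positivity \cite{Ka}, and a Schur test with telescoping sums appears, for a different matrix, in \cite{Liu}. The new steps are an entrywise comparison of the discrete and continuous reduced matrices, a monotonicity property of the steady Perron vector which makes it a test vector for every time step, and an induction on the dimension.

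Section 2 fixes the discretization, the preconditioner and their matrices. Section 3 contains the eigenvalue analysis, first for the steady and then for the unsteady problem. Section 4 gives some examples, and Section 5 concludes.

\section{Discretizations and preconditioners}

\subsection{Time and spatial discretizations}
Direction $i$ is divided into $n_i\ge2$ cells of width $h_i=L_i/n_i$. Pressures are placed at cell centers and normal velocities at interior faces. As in \cite{Cai}, tangential Dirichlet conditions are imposed by odd reflection across the wall. After division by $\mu$ and rescaling of the pressure, a backward Euler step for (\ref{stokes}) has the matrix
$$
M=\begin{bmatrix}A&G\\G^*&0\end{bmatrix},\qquad A=\alpha I-\Delta_h .
$$
Here $G$ is the discrete gradient, $-G^*$ the discrete divergence, and $\Delta_h$ the discrete vector Laplacian. Pressures are taken in the space ${\bf P}$ of grid functions with mean zero, on which $N=G^*G$ is invertible.

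\subsection{Projection method based preconditioners}
The Schur complement and its Cahouet--Chabard approximation are
$$
S_\alpha=G^*A^{-1}G,\qquad \Sb_\alpha=(I+\alpha N^{-1})^{-1}=N(\alpha+N)^{-1}.
$$
The preconditioner of \cite{Gr,Cai} is
$$
P_1^{-1}=\begin{bmatrix}I&-GN^{-1}\\0&\Sb_\alpha^{-1}\end{bmatrix}
\begin{bmatrix}I&0\\G^*&-I\end{bmatrix}
\begin{bmatrix}A^{-1}&0\\0&I\end{bmatrix},
\quad\mbox{so that}\quad
P_1^{-1}M=\begin{bmatrix}I&(I-GN^{-1}G^*)A^{-1}G\\0&\Sb_\alpha^{-1}S_\alpha\end{bmatrix}.
$$
The spectrum of $P_1^{-1}M$ therefore consists of $1$ and the spectrum of $\Sb_\alpha^{-1}S_\alpha$ on ${\bf P}$. The same is true for the block triangular preconditioners $P_2$, $P_3$ of \cite{Cai}. We denote the smallest eigenvalue of $\Sb_\alpha^{-1}S_\alpha$ on ${\bf P}$ by $\lambda_h(\alpha)$. It is positive and continuous in $\alpha\ge0$, and $\beta_h=\lambda_h(0)^{1/2}$ is the discrete inf-sup constant. The continuous constant is
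$$
\beta(\Omega)=\inf_{q\in L^2_0(\Omega)}\ \sup_{{\bf v}\in H^1_0(\Omega)^d}
\frac{(q,\nabla\cdot{\bf v})}{\|q\|\,\|\nabla{\bf v}\|},
$$
and $\beta(\Omega)^2$ is the bottom of the spectrum of $S^0=\nabla\cdot\Delta^{-1}\nabla$ on $L^2_0(\Omega)$ \cite[(1.5)]{CCDL}.

\subsection{Matrix representations}
Let $B_i$ be the $n_i\times(n_i-1)$ difference matrix in direction $i$, with entries $\pm1/h_i$. The cell centered Neumann and Dirichlet matrices are
$$
N_i=B_iB_i^T,\qquad E_i=N_i+2h_i^{-2}(e_1e_1^T+e_{n_i}e_{n_i}^T).
$$
We use the same symbols for their Kronecker extensions, so $N=\sum_iN_i$. The $i$th diagonal block of $A$ is $\alpha+B_i^TB_i+\sum_{j\ne i}E_j$. Since $B(\tau+B^TB)^{-1}B^T=BB^T(\tau+BB^T)^{-1}$ for $\tau>0$,
\begin{equation}\label{tensor}
S_\alpha=\sum_{i=1}^dN_i\Big(\alpha+N_i+\sum_{j\ne i}E_j\Big)^{-1}.
\end{equation}
From $E_j\ge N_j$ we get $S_\alpha\le\Sb_\alpha$. Hence all eigenvalues are at most $1$.

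Now consider the first direction, and write $n,h,L$ for $n_1,h_1,L_1$. For $0\le k<n$ put
$$
\theta_k=\frac{\pi k}{2n},\quad s_k=\frac2h\sin\theta_k,\quad t_k=s_k^2,\quad
w_k=(2-\delta_{k0})\frac{\pi}{L}\cos^2\theta_k,\quad b=\frac{\pi h}{4}.
$$
The vectors $\big(\sqrt{(2-\delta_{k0})/n}\,\cos(2j-1)\theta_k\big)_{j=1}^n$ are orthonormal eigenvectors of $N_1$ with eigenvalues $t_k$. We work in this basis. Let $\I$ be the set of even indices or the set of odd indices, and let $\I_+=\I\setminus\{0\}$. Put $T=\coth$ in the even case and $T=\tanh$ in the odd case, and define
$$
m(t)=b+\sum_{k\in\I}\frac{w_k}{t+t_k},\qquad y(t)=\Big(\frac{\sqrt{w_k}}{t+t_k}\Big)_{k\in\I},\qquad t>0 .
$$

\begin{lemma}\label{lem:1d}
The span of the modes in $\I$ is invariant under $E_1$, and on this span
\begin{equation}\label{rankone}
(t+N_1)^{-1}-(t+E_1)^{-1}=\frac{y(t)y(t)^T}{m(t)} .
\end{equation}
If $\nu>0$ is defined by $\sinh\nu=h\sqrt t/2$, then
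\begin{equation}\label{mform}
m(t)=b\coth\nu\;T(n\nu)=\frac{\pi}{2\sqrt t}\cosh\nu\;T(n\nu),
\end{equation}
\begin{equation}\label{gform}
\frac{(tm)'}{m}=1-\frac1{2\cosh^2\nu}\pm\frac{n\tanh\nu}{\sinh2n\nu},
\end{equation}
with the plus sign in the odd case and the minus sign in the even case.
\end{lemma}

\begin{proof}
Let $g=(e_1+e_n)/h$ in the even case and $g=(e_1-e_n)/h$ in the odd case. On the span in question $E_1=N_1+gg^T$, and $g$ has coordinates $\sqrt{w_k/b}$. The Sherman--Morrison formula gives (\ref{rankone}). Let $v_j=\cosh((n+1-2j)\nu)$ in the even case and $v_j=\sinh((n+1-2j)\nu)$ in the odd case. Then $v=(v_1,\dots,v_n)^T$ satisfies $(t+N_1)v=h^{-1}(v_0-v_1)g$. Hence
$$
\frac{m(t)}b=1+g^T(t+N_1)^{-1}g=\frac{v_0+v_1}{v_0-v_1}=\coth\nu\;T(n\nu).
$$
Formula (\ref{gform}) follows by applying $t\frac{d}{dt}=\frac12\tanh\nu\frac{d}{d\nu}$ to $\log m$.
\qquad\end{proof}

We also need the classical inequalities
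\begin{equation}\label{laz}
\cos x\le\Big(\frac{\sin x}{x}\Big)^3\quad(0<x<\pi/2),\qquad
\cosh x\le\Big(\frac{\sinh x}{x}\Big)^3\quad(x>0).
\end{equation}
Indeed, the derivative of $\sin x\,(\cos x)^{-1/3}$ is $\frac23(\cos x)^{2/3}+\frac13(\cos x)^{-4/3}\ge1$, and the hyperbolic case is the same. By differentiation, (\ref{laz}) shows that $\csc^2x-x^{-2}$ increases to $1-4/\pi^2$ on $(0,\pi/2)$, and that $x^{-2}-\csch^2x$ decreases from $1/3$ on $(0,\infty)$.

\section{Analysis}
Until Section 3.3 we take $d=2$. Quantities belonging to the second direction carry a tilde and the index $l$. By (\ref{tensor}), the space ${\bf P}$ splits into four invariant {\it classes}, one for each choice of $\I$ and $\tI$. A class is spanned by the modes $(k,l)\in\I\times\tI$ other than $(0,0)$.

Fix a class and put $r_{kl}=t_k+\tilde t_l$. We define a matrix $W$ with rows indexed by these modes and with one column for each $k\in\I_+$ and each $l\in\tI_+$. It acts by
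$$
\big(W(x,\tilde x)\big)_{kl}=\frac{s_k\sqrt{\tilde w_l}\,x_k+\tilde s_l\sqrt{w_k}\,\tilde x_l}{\sqrt{r_{kl}(\alpha+r_{kl})}},
$$
where terms containing $s_0$ or $\tilde s_0$ are zero. Let $\Lambda$ be diagonal, with entry $\tilde m(\alpha+t_k)$ for $k\in\I_+$ and $m(\alpha+\tilde t_l)$ for $l\in\tI_+$. Put
$$
\Gamma_\alpha=\Lambda^{-1/2}W^TW\Lambda^{-1/2}.
$$
The entry of $W^TW$ that couples $k\in\I_+$ with $l\in\tI_+$ is
\begin{equation}\label{offdiag}
K_{kl}=\frac{s_k\tilde s_l\sqrt{w_k\tilde w_l}}{r_{kl}(\alpha+r_{kl})}>0 .
\end{equation}
The diagonal entry for $l$ is $t\,(m(t)-m(\alpha+t))/\alpha$ at $t=\tilde t_l$, which means $-tm'(t)$ if $\alpha=0$. The diagonal entry for $k$ is symmetric to this, and all other entries vanish.

\begin{proposition}\label{prop:red}
For $\alpha\ge0$ we have $1-\lambda_h(\alpha)=\max\|\Gamma_\alpha\|$, the maximum being over the four classes. Exactly $2(n_1+n_2)-5$ eigenvalues of $\Sb_\alpha^{-1}S_\alpha$ on ${\bf P}$, counted with multiplicity, differ from $1$.
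\end{proposition}

\begin{proof}
Apply (\ref{rankone}) to both terms of (\ref{tensor}). On each class this gives
$$
I-\Sb_\alpha^{-1/2}S_\alpha\Sb_\alpha^{-1/2}=W\Lambda^{-1}W^T,
$$
and the right side has the same nonzero eigenvalues as $\Gamma_\alpha$. It remains to find the ranks. Substitute
\begin{equation}\label{subst}
x_k=s_k\sqrt{w_k}\,F_k,\qquad \tilde x_l=\tilde s_l\sqrt{\tilde w_l}\,\tF_l .
\end{equation}
Then $W(x,\tilde x)=0$ means that $t_kF_k+\tilde t_l\tF_l=0$ for all modes of the class. If $\I$ or $\tI$ contains $0$, there is only the trivial solution. In the odd-odd class the solutions form a line. The four matrices $W$ have $2(n_1-1)+2(n_2-1)$ columns in total, and the count follows.
\qquad\end{proof}

We shall bound $\|\Gamma_\alpha\|$ with positive test vectors. For $0<\kappa<1$, numbers $t,\varphi>0$ and a positive sequence $F=(F_k)_{k\in\I_+}$, define
$$
J_\alpha(t,\varphi;F)=\kappa\varphi\,m(\alpha+t)-\sum_{k\in\I}\frac{w_k\,(t\varphi+t_kF_k)}{(t+t_k)(\alpha+t+t_k)},
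$$
with $t_0F_0=0$. Define $\tilde J_\alpha$ in the same way for the second direction. Under (\ref{subst}), the $l$th component of $(\kappa\Lambda-W^TW)(x,\tilde x)$ is $\tilde s_l\sqrt{\tilde w_l}\,J_\alpha(\tilde t_l,\tF_l;F)$, and symmetrically for $k$. The matrix $\Lambda^{-1}W^TW$ has nonnegative entries and is similar to $\Gamma_\alpha$. Its weighted row sums therefore give the following test, valid for positive $F$ and $\tF$:
\begin{equation}\label{test}
J_\alpha(\tilde t_l,\tF_l;F)>0\ \ (l\in\tI_+),\quad
\tilde J_\alpha(t_k,F_k;\tF)>0\ \ (k\in\I_+)
\quad\Longrightarrow\quad\|\Gamma_\alpha\|<\kappa .
\end{equation}

\subsection{Analysis of the stationary Stokes problem}
A superscript $0$ marks the limit of a quantity as $h_1,h_2\to0$. The index sets become infinite, and
$$
s_k^0=\frac{\pi k}{L},\qquad w^0_k=(2-\delta_{k0})\frac\pi L,\qquad
m^0(t)=\sum_{k\in\I}\frac{w^0_k}{t+t^0_k}=\frac{\pi}{2\sqrt t}\,T\Big(\frac{L\sqrt t}{2}\Big).
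$$
The last equality is the partial fraction expansion of $T$. By (\ref{mform}) and (\ref{offdiag}), each entry of $\Gamma_\alpha$ converges to the corresponding entry of the infinite matrix $\Gamma^0_\alpha$ formed from these quantities. We write $\|\Gamma^0_\alpha\|$ for the supremum of its Rayleigh quotient over finitely supported vectors.

The next lemma expresses in our variables two facts known in related settings, the corner bound of \cite{St,CCDL} and the upper semicontinuity of \cite{BCDG}.

\begin{lemma}\label{lem:limit}
We have $\max\|\Gamma^0_0\|=1-\beta(\Omega)^2\ge1-c_*$. Moreover, as $h_1,h_2\to0$,
$$
\limsup\beta_h\le\beta(\Omega),\qquad \limsup\lambda_h(\alpha)\le c_*\quad\mbox{for each fixed }\alpha\ge0 .
$$
\end{lemma}

\begin{proof}
Expand the $i$th velocity component in a sine series in $x_i$. This shows that $S^0$ is given by (\ref{tensor}) with $\alpha=0$, where $N_i$ and $E_i$ are now $-\partial_i^2$ with Neumann and Dirichlet conditions. Formula (\ref{rankone}) remains true. To see this, let $f$ have the given parity about the midpoint of the interval. The function $(t+N_1)^{-1}f-(t+E_1)^{-1}f$ solves $z''=tz$, has the same parity, and equals $y^0(t)^Tf/\sqrt\pi$ at $0$. The function with cosine coefficients $y^0(t)$ solves the same equation, has the same parity, and equals $m^0(t)/\sqrt\pi$ at $0$. The two functions are thus proportional, which is (\ref{rankone}).

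Consequently $I-S^0=VV^*$ on each class, with $V=W^0(\Lambda^0)^{-1/2}$. In particular $V$ is bounded. Since $\Gamma_0^0=V^*V$, we get $\max\|\Gamma_0^0\|=1-\beta(\Omega)^2$.

Entrywise convergence gives $\liminf\|\Gamma_\alpha\|\ge\|\Gamma^0_\alpha\|$. So it only remains to prove that $\|\Gamma_\alpha^0\|\ge\frac12+\frac1\pi$ in the odd-odd class. Write $\xi_k=s^0_k$ and $\eta_l=\tilde s^0_l$. Take $x_k=(w^0_k/\xi_k)^{1/2}$ for $X\le\xi_k\le RX$, take $\tilde x_l=(\tilde w^0_l/\eta_l)^{1/2}$ for $X\le\eta_l\le RX$, and let all other components vanish. Fix $R>1$ and let $X\to\infty$. Uniformly on this range, the diagonal entries of $\Gamma^0_\alpha$ tend to $\frac12$, and the coupling entries equal
$$
(1+o(1))\,\frac2\pi\,\frac{(w_k^0\tilde w_l^0)^{1/2}(\xi_k\eta_l)^{3/2}}{(\xi_k^2+\eta_l^2)^2}.
$$
The weights $w_k^0$ and $\tilde w_l^0$ are the spacings of the $\xi_k$ and the $\eta_l$, so the sums are Riemann sums. The squared norm of $(x,\tilde x)$ tends to $2\log R$, and the Rayleigh quotient tends to
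$$
\frac12+\frac{2}{\pi\log R}\int_1^R\!\!\int_1^R\frac{\xi\eta\,d\xi\,d\eta}{(\xi^2+\eta^2)^2}
=\frac12+\frac1{\pi\log R}\log\frac{1+R^2}{2R}.
$$
Now let $R\to\infty$.
\qquad\end{proof}

\begin{theorem}\label{th:steady}
Let $\Omega$ be a rectangle divided into square cells, $h_1=h_2=h$. Then $\beta_h>\beta(\Omega)$, and $\beta_h\to\beta(\Omega)$ as $h\to0$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:limit} it suffices to prove the inequality. Let $\alpha=0$ and $\kappa=1-\beta(\Omega)^2>\frac12$. Fix a class. We compare $Z=\kappa\Lambda-W^TW$ with the section $Z^0$ of $\kappa\Lambda^0-(W^0)^TW^0$ on the same indices. By Lemma \ref{lem:limit}, $Z^0$ is positive semidefinite.

{\it Off-diagonal entries.} Put $\sigma_k=s_k/s_k^0=\sin\theta_k/\theta_k<1$, and define $\tilde\sigma_l$ likewise. Then $r_{kl}\ge\sigma_k^2\tilde\sigma_l^2r^0_{kl}$. From (\ref{offdiag}) and (\ref{laz}),
$$
0<K_{kl}\le\frac{\cos\theta_k}{\sigma_k^3}\,\frac{\cos\tilde\theta_l}{\tilde\sigma_l^3}\,K^0_{kl}\le K^0_{kl}.
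$$

{\it Diagonal entries.} By symmetry we consider only an index $l$. Put $\theta=\tilde\theta_l$. The entry of $Z$ is
$$
\kappa m+tm'=(\kappa-\tfrac12)m+(\tfrac12m+tm')\quad\mbox{at }t=\tilde t_l ,
$$
and the entry of $Z^0$ is the same expression with $m^0$, taken at $t=\tilde t_l^{\,0}$. Because the cells are square, $\sinh\nu=\sin\theta$ in Lemma \ref{lem:1d}, and $L\tilde s_l^0/2=n\theta$. In particular $\tanh\nu<\nu<\theta$. Formulas (\ref{mform}) and (\ref{gform}) give, at these respective points,
$$
m=\frac{\pi L}4\,\frac{T(n\nu)}{n\tanh\nu},\qquad
\tfrac12m+tm'=\frac{\pi L}8\Big(T'(n\nu)+\frac{T(n\nu)\tanh\nu}{n}\Big),
$$
$$
m^0=\frac{\pi L}4\,\frac{T(n\theta)}{n\theta},\qquad
\tfrac12m^0+t(m^0)'=\frac{\pi L}8\,T'(n\theta).
$$
Since $T(x)/x$ is decreasing, $m>m^0$. We claim that also
\begin{equation}\label{diagcomp}
T'(n\nu)+\frac{T(n\nu)\tanh\nu}{n}>T'(n\theta).
\end{equation}
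For $T=\tanh$ this holds because $\sech^2$ is decreasing. For $T=\coth$, the consequences of (\ref{laz}) and the identity $\csch\nu=\csc\theta$ give
\begin{align*}
\csch^2n\nu-\csch^2n\theta&\le n^{-2}(\nu^{-2}-\theta^{-2})\\
&=n^{-2}\big[(\nu^{-2}-\csch^2\nu)+(\csc^2\theta-\theta^{-2})\big]
\le n^{-2}\Big(\frac43-\frac4{\pi^2}\Big)<n^{-2}.
\end{align*}
On the other hand, $\tanh n\nu\le n\tanh\nu$ gives $n^{-1}\coth n\nu\,\tanh\nu\ge n^{-2}$. This proves (\ref{diagcomp}).

Each diagonal entry of $Z$ thus exceeds that of $Z^0$. The off-diagonal entries of both matrices are nonpositive, and those of $Z$ are no larger in modulus. For $z\ne0$, with $|z|$ the vector of moduli, we obtain $z^TZz>|z|^TZ^0|z|\ge0$. Hence $\|\Gamma_0\|<\kappa$, and Proposition \ref{prop:red} completes the proof.
\qquad\end{proof}

{\bf Remark 1.} Liu's theorem \cite[Theorem 1.1]{Liu} states that $\beta^2=\frac12-\frac{\sin\omega}{2\omega}$ for a regular polygon with interior angle $\omega$. For the square this is $c_*$. Theorem \ref{th:steady} then gives $\beta_h^2>c_*$ on every $n\times n$ grid of a square, with limit $c_*$. We use \cite{Liu} only for statements about squares and cubes.

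\subsection{Analysis of the unsteady Stokes problem}
The first lemma shows that a sufficiently monotone test vector stays valid when $\alpha$ increases. For a sequence $F$ and a number $c$, let $F\wedge c$ be the sequence $\min\{F_k,c\}$.

\begin{lemma}\label{lem:cross}
Suppose that $F\wedge(\kappa\varphi)$ is nonincreasing and that $J_{\alpha_0}(t,\varphi;F)\ge0$ for some $\alpha_0\ge0$. Then $J_\alpha(t,\varphi;F)>0$ for all $\alpha>\alpha_0$.
\end{lemma}

\begin{proof}
The definition of $m$ gives
$$
J_\alpha=\kappa\varphi b+\sum_{k\in\I}\frac{w_ka_k}{(t+t_k)(\alpha+t+t_k)},\qquad
a_k=t_k(\kappa\varphi-F_k)-(1-\kappa)t\varphi .
$$
If $a_k>0$, then $k>0$ and $F_k<\kappa\varphi$. For $k'>k$ the hypothesis then gives $F_{k'}\le F_k$, so $a_{k'}>0$. The numbers $\chi_k=(\alpha_0+t+t_k)/(\alpha+t+t_k)$ lie in $(0,1)$ and increase with $k$. Hence there is $\chi\in(0,1)$ with $(\chi_k-\chi)a_k\ge0$ for all $k$. It follows that $J_\alpha\ge\chi J_{\alpha_0}+(1-\chi)\kappa\varphi b>0$.
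\qquad\end{proof}

We want to apply this to the Perron vector of $\Gamma_0$. Its monotonicity will come from a property of the tails
$$
R_j(t)=b+\sum_{k\in\I,\ k\ge j}\frac{w_kt_k}{(t+t_k)^2},\qquad 1\le j\le n .
$$
Note that $R_1=(tm)'$ and $R_n=b$. We use the following observation twice. Let $Q_+$ be a nonnegative combination of the functions $(t+t_k)^{-2}$ with $k<j$. Let $Q_-$ be a positive constant plus such a combination with $k\ge j$. Then
\begin{equation}\label{ratio}
Q_+/Q_-\ \mbox{ is nonincreasing on }(0,\infty),
\end{equation}
because $(t+t_{j-1})^2Q_+$ is nonincreasing and $(t+t_{j-1})^2Q_-$ is increasing.

\begin{lemma}\label{lem:tail}
If $\I_+\ne\emptyset$ and $\min\I_+<j\le n$, then $R_j/m$ is strictly increasing on $(0,\infty)$.
\end{lemma}

\begin{proof}
By (\ref{ratio}), $R_j/R_i$ is nondecreasing for $i\le j$. It is therefore enough to treat $R_1/m$ in the even case and $R_2/m$ in the odd case. In the even case we use (\ref{gform}): the function $\cosh^{-2}\nu$ is strictly decreasing, and so is $(\tanh\nu/\nu)(\nu/\sinh2n\nu)$.

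In the odd case, (\ref{mform}) and (\ref{gform}) give
$$
\frac{R_2}{m}=1-\frac1{2\cosh^2\nu}-(U-V),\qquad
U=\frac{w_1t_1}{(t+t_1)^2m},\qquad
V=\frac{n\tanh\nu}{\sinh2n\nu}=\frac{nb}{2m\cosh^2n\nu}.
$$
We show that $U-V$ is nonincreasing. Write
$$
\frac VU=\frac a{P(t)},\qquad a=\frac{n^2}4\tan^2\theta_1,\qquad P(t)=\frac{\cosh^2n\nu}{(1+t/t_1)^2}.
$$
The function $\cosh^2n\nu=\frac12(1+\cosh2n\nu)$ is a polynomial of degree $n$ in $\cosh2\nu=1+h^2t/2$. As a polynomial in $t$, it has the zeros $-4h^{-2}\sin^2(i\pi/2n)$, $i=1,3,\dots,2n-1$. The first and last of these equal $-t_1$. Hence $P$ is a product, possibly empty, of factors $1+t/\tau$ with $\tau>0$. With $p=P'(0)\ge0$, this gives
$$
P\ge1+pt,\qquad P'/P\le p .
$$
Since $\cosh^2n\nu=1+n^2h^2t/4+O(t^2)$, we have $pt_1=n^2\sin^2\theta_1-2$. We claim that
\begin{equation}\label{numer}
1/a-1\ge pt_1,\qquad\mbox{that is,}\qquad 1+\frac4{n^2}\cot^2\frac\pi{2n}\ge n^2\sin^2\frac\pi{2n}.
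\end{equation}
For $n=2,3,4$ this reads $2\ge2$, $\ \frac73\ge\frac94$ and $\frac{7+2\sqrt2}4\ge8-4\sqrt2$. The left side increases with $n$, so for $n\ge5$ it is at least $1+\frac4{25}(5+2\sqrt5)>2.5$. The right side is below $\pi^2/4<2.5$. This proves (\ref{numer}).

In particular $a\le1$, and so $P/a-1\ge p(t+t_1)$. Also $U'/U\le-1/(t+t_1)$, because $(t+t_1)m(t)$ is increasing. Therefore
$$
(U-V)'=V\Big[\frac{U'}U\Big(\frac Pa-1\Big)+\frac{P'}P\Big]\le V\,[-p+p]=0 .
$$
\qquad\end{proof}

\begin{lemma}\label{lem:perron}
Let $\I_+$ and $\tI_+$ be nonempty, and let $\kappa=\|\Gamma_0\|$. There are positive sequences $F,\tF$ such that
\begin{equation}\label{eig}
J_0(\tilde t_l,\tF_l;F)=0\quad(l\in\tI_+),\qquad \tilde J_0(t_k,F_k;\tF)=0\quad(k\in\I_+).
\end{equation}
If $c_0=\min\{\max F,\max\tF\}$, then $F\wedge c_0$ and $\tF\wedge c_0$ are nonincreasing.
\end{lemma}

\begin{proof}
We have $0<\kappa<1$ by Proposition \ref{prop:red}. By (\ref{offdiag}), $\Lambda^{-1}W^TW$ is irreducible, and its Perron vector gives (\ref{eig}). The first equation in (\ref{eig}) reads
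$$
D(t)\tF_l=\sum_{k\in\I_+}\frac{w_kt_kF_k}{(t+t_k)^2}\quad\mbox{at }t=\tilde t_l,\qquad
D=\kappa m+tm'=R_1-(1-\kappa)m .
$$
In particular $D(\tilde t_l)>0$.

{\it Step 1.} Suppose that $0<c\le\max F$ and that $F\wedge c$ is nonincreasing. We prove that
\begin{equation}\label{once}
\tF_l\le c\quad\Longrightarrow\quad\tF_{l'}<c\ \mbox{ for all }l'>l .
\end{equation}
Let $j$ be the first index with $F_j<c$, or $j=n$ if there is none. The first entry of $F$ is at least $c$, so $j>\min\I_+$. At $t=\tilde t_l$ we have
$$
D\,(\tF_l-c)=Q_++c(1-\kappa)m-Q_- ,
$$
where
$$
Q_+=\sum_{k\in\I_+,\ k<j}\frac{w_kt_k(F_k-c)}{(t+t_k)^2},\qquad
Q_-=cb+\sum_{k\in\I_+,\ k\ge j}\frac{w_kt_k(c-F_k)}{(t+t_k)^2}.
$$
The coefficients of $Q_+$ are nonnegative. For $k\ge j$, the numbers $c-F_k$ lie in $(0,c)$ and are nondecreasing. Summation by parts shows that $Q_-$ is a nonzero nonnegative combination of $R_j,\dots,R_n$. By Lemma \ref{lem:tail} and (\ref{ratio}), the function $(Q_++c(1-\kappa)m)/Q_-$ is strictly decreasing. Its value at $\tilde t_l$, minus $1$, has the sign of $\tF_l-c$. This proves (\ref{once}). The same statement holds with $F$ and $\tF$ interchanged.

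{\it Step 2.} Call an entry of $F$ or $\tF$ {\it bad} if a later entry of the same sequence is larger. Suppose that some bad entry is below $c_0$. Let $c$ be the smallest bad entry of the two sequences, say $c=\tF_l$. By minimality $F\wedge c$ is nonincreasing, and $c<c_0\le\max F$. By (\ref{once}), all later entries of $\tF$ are smaller than $c$, which is a contradiction. So no bad entry is below $c_0$, and this is the assertion.
\qquad\end{proof}

\begin{theorem}\label{th:unsteady}
Let $\Omega$ be a rectangle, and let $h_1,h_2$ be arbitrary. For every $\alpha>0$, the eigenvalues of the preconditioned system lie in $(\beta_h^2,1]$. If $h_1=h_2=h$, then
$$
\beta(\Omega)^2<\beta_h^2<\lambda_h(\alpha),\qquad\inf_{h,\ \alpha>0}\lambda_h(\alpha)=\beta(\Omega)^2 .
$$
\end{theorem}

\begin{proof}
Fix a nontrivial class and let $\kappa=\|\Gamma_0\|$. Suppose first that $\I_+$ and $\tI_+$ are both nonempty, and take $F,\tF$ from Lemma \ref{lem:perron}. If $c_0=\max F$, then $F$ is nonincreasing. Otherwise $c_0=\max\tF>\kappa\tF_l$ for all $l$. In both cases $F\wedge(\kappa\tF_l)$ is nonincreasing for every $l$. Lemma \ref{lem:cross} and (\ref{eig}) give $J_\alpha(\tilde t_l,\tF_l;F)>0$. By symmetry $\tilde J_\alpha(t_k,F_k;\tF)>0$. Now (\ref{test}) gives $\|\Gamma_\alpha\|<\|\Gamma_0\|$.

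If one of the two index sets is empty, then $\Gamma_0$ is diagonal. Any positive sequence on the other set makes the residuals at $\alpha=0$ nonnegative, and the monotonicity hypothesis of Lemma \ref{lem:cross} is vacuous. The same conclusion follows.

Proposition \ref{prop:red} now yields $\lambda_h(\alpha)>\lambda_h(0)=\beta_h^2$. The remaining assertions follow from Theorem \ref{th:steady} and the continuity of $\lambda_h$ at $\alpha=0$.
\qquad\end{proof}

{\bf Remark 2.} The argument for $\lambda_h(\alpha)\ge\beta^2$ in \cite[Section 3.2]{Cai} treats every $\ub\notin\mbox{Ker}(G^*)$ as a gradient, and it uses $(-\Delta_h\ub,\ub)\le\beta^{-2}\|G^*\ub\|^2$ for all such $\ub$. This inequality fails when a large divergence free field is added to $\ub$. Theorem \ref{th:unsteady} shows, by an independent argument, that the bound stated there is nevertheless true.

The constant $\beta(\Omega)^2$ degenerates on long rectangles. For time steps that are not too large, an explicit test vector removes this dependence on the domain.

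\begin{lemma}\label{lem:explicit}
Let $\kappa=\frac12+\frac1\pi$ and $F_k=1/s_k$. For either parity, all $n\ge2$, all $s>0$ and all $\alpha\ge4\pi^2/L^2$, we have $J_\alpha(s^2,1/s;F)>0$.
\end{lemma}

\begin{proof}
By scaling we may take $L=\pi$. Since $F$ is decreasing, Lemma \ref{lem:cross} allows us to take $\alpha=4$. Put $q=(s^2+4)^{1/2}$ and $z=s^2+2$. Then $sJ_4=\kappa\,m(q^2)-\Sigma_1-\Sigma_2$, where
$$
\Sigma_1=\frac{s^2}4\big(m(s^2)-m(q^2)\big),\qquad
\Sigma_2=s\sum_{k\in\I_+}\frac{w_ks_k}{(s^2+t_k)(q^2+t_k)} .
$$
We have $s_k\le k$, and $w_k/s_k^3\le2/k^3$ by (\ref{laz}). The function $x^4/((s^2+x^2)(q^2+x^2))$ increases with $x>0$. Hence
$$
\Sigma_2\le2s\sum_{k\in\I_+}\frac{k}{(s^2+k^2)(q^2+k^2)}
=\frac s2\int_{s^2}^{q^2}\sum_{k\in\I_+}\frac k{(\tau+k^2)^2}\,d\tau .
$$
For $k\ge2$,
$$
\frac{4k}{(\tau+k^2)^2}\le\frac1{\tau+k(k-2)}-\frac1{\tau+k(k+2)} .
$$
By telescoping, the sum under the integral is at most $1/(4\tau)$ in the even case. In the odd case it is at most
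$$
\frac1{(\tau+1)^2}+\frac1{4(\tau+3)}\le\frac1{4\tau}+\frac1{3(\tau+1)^2},
$$
the last inequality being equivalent to $(\tau-3)^2\ge0$. We integrate, and use $\log(q/s)\le\frac12(q/s-s/q)=2/(qs)$, $\ qs\le z$ and $(s^2+1)(q^2+1)\ge z^2$. The result is
\begin{equation}\label{sig2}
2q\Sigma_2\le1\quad\mbox{(even case)},\qquad 2q\Sigma_2\le1+\frac4{3z}\quad\mbox{(odd case)}.
\end{equation}

{\it Even case.} By (\ref{mform}), $m(q^2)>\pi/(2q)$, so $\Sigma_2<m(q^2)/\pi$. Let $\nu$ correspond to $t=s^2$. Since $n\ge2$, we have $\sinh(n\nu/2)\ge\frac n2\sinh\nu=\pi s/4\ge s/2$. Thus $\sinh n\nu\ge sq/2$, that is, $\coth n\nu\le z/(sq)$. Using (\ref{mform}) at $s^2$ and at $q^2$, we get
$$
s^2m(s^2)\le\frac{\pi z}{2q}\cosh\nu\le z\,m(q^2).
$$
This says that $\Sigma_1\le m(q^2)/2$. Hence $J_4>0$.

{\it Odd case.} By (\ref{mform}), $\sqrt t\,m(t)$ is increasing, so $m(s^2)\le(q/s)m(q^2)$. Therefore
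$$
\frac{\Sigma_1}{m(q^2)}\le\frac s{q+s}=\frac12-\frac2{(q+s)^2}\le\frac12-\frac1{2z}.
$$
By concavity, $\cosh\nu\tanh n\nu\ge\tanh(n\nu\cosh\nu)\ge\tanh(n\sinh\nu)$. Applied at $t=q^2$, this gives $2q\,m(q^2)\ge\pi\tanh(\pi q/2)$. Together with (\ref{sig2}), $z+\pi/2\le q^2$ and $q\ge2$, we obtain
$$
2qzs\,J_4\ge\Big(z+\frac\pi2\Big)\tanh\frac{\pi q}2-z-\frac43
\ge\frac\pi2-\frac43-2q^2e^{-\pi q}\ge\frac\pi2-\frac43-8e^{-2\pi}>0 .
$$
\qquad\end{proof}

\begin{theorem}\label{th:small}
Let $\Omega$ be a rectangle with shorter side $H$, let $h_1,h_2$ be arbitrary, and let $\alpha\ge4\pi^2/H^2$. Then the eigenvalues of the preconditioned system lie in $(c_*,1]$. For fixed $\Omega$ and $\alpha$, we have $\lambda_h(\alpha)\to c_*$ as $h_1,h_2\to0$.
\end{theorem}

\begin{proof}
Take $F_k=1/s_k$ and $\tF_l=1/\tilde s_l$. Lemma \ref{lem:explicit} applies in both directions, so (\ref{test}) gives $\|\Gamma_\alpha\|<1-c_*$ in every class. The limit follows from Lemma \ref{lem:limit}.
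\qquad\end{proof}

\subsection{Analysis in higher dimensions}
The two dimensional bounds are uniform in $\alpha$. This lets us absorb the remaining directions into $\alpha$.

\begin{theorem}\label{th:box}
Let $d\ge2$, and let $\Omega$ be a box with shortest side $H$ and longest side $L_{\max}$.

{\rm(i)} We have $\lambda_h(\alpha)\ge c_*^{\,d-1}$ if $\alpha\ge4\pi^2/H^2$. The same bound holds for all $\alpha\ge0$ if $\Omega$ is a cube and $n_1=\dots=n_d$.

{\rm(ii)} For all $h_1,\dots,h_d$ and all $\alpha\ge0$, with $\Theta=\alpha H^2+8H^2/L_{\max}^2$,
$$
c_*^{\,d-1}\min\{1,\Theta/48\}\le\lambda_h(\alpha)\le\min\{1,\Theta/6\}.
$$
\end{theorem}

\begin{proof}
(i) By continuity we may assume that $\alpha>0$. For $i\ne j$ and every $\tau\ge\alpha$,
\begin{equation}\label{pair}
N_i(\tau+N_i+E_j)^{-1}+N_j(\tau+N_j+E_i)^{-1}\ge c_*(N_i+N_j)(\tau+N_i+N_j)^{-1}.
\end{equation}
In the first case this is Theorem \ref{th:small}. In the second it is Theorem \ref{th:unsteady} combined with Remark 1. Both sides vanish on functions that are constant in $x_i$ and $x_j$, so no mean value condition is needed.

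For $i\in\mathcal K\subset\{1,\dots,d\}$ define
$$
X(i,\mathcal K)=N_i\Big(\alpha+\sum_{j\in\mathcal K}N_j+\sum_{j\notin\mathcal K}E_j\Big)^{-1},\qquad
Y_r=\sum_{|\mathcal K|=r}\ \sum_{i\in\mathcal K}X(i,\mathcal K).
$$
Then $Y_1=S_\alpha$ and $Y_d=\Sb_\alpha$. Let $|\mathcal J|=r-1$, and let $i\ne j$ lie outside $\mathcal J$. The symmetric matrix
$$
\alpha+\sum_{k\in\mathcal J}N_k+\sum_{k\notin\mathcal J\cup\{i,j\}}E_k
$$
acts only on the variables other than $x_i,x_j$, and its eigenvalues are at least $\alpha$. Applying (\ref{pair}) on each of its eigenspaces gives
$$
X(i,\mathcal J\cup\{i\})+X(j,\mathcal J\cup\{j\})\ge
c_*\big[X(i,\mathcal J\cup\{i,j\})+X(j,\mathcal J\cup\{i,j\})\big].
$$
Sum over all $\mathcal J$ and all unordered pairs $\{i,j\}$. Each term of $Y_r$ occurs $d-r$ times on the left, and each term of $Y_{r+1}$ occurs $r$ times on the right. Thus $(d-r)Y_r\ge c_*\,r\,Y_{r+1}$. Combining these inequalities for $r=1,\dots,d-1$ gives $Y_1\ge c_*^{\,d-1}Y_d$.

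(ii) Let $\alpha_0=4\pi^2/H^2$. For $\alpha\ge\alpha_0$ the lower bound follows from (i). Let $\alpha<\alpha_0$. Since $n\sin(\pi/2n)\ge\sqrt2$ for $n\ge2$, we have $N\ge8/L_{\max}^2$ on ${\bf P}$. Therefore
$$
S_\alpha\ge S_{\alpha_0}\ge c_*^{\,d-1}\,\Sb_{\alpha_0}
\ge c_*^{\,d-1}\,\frac{\alpha+8/L_{\max}^2}{\alpha_0+8/L_{\max}^2}\,\Sb_\alpha
\ge c_*^{\,d-1}\,\frac{\Theta}{4\pi^2+8}\,\Sb_\alpha ,
$$
and $4\pi^2+8<48$.

For the upper bound we use the usual long wave test pressure, cf.\ \cite{CO}. Choose $i\ne j$ with $L_i=L_{\max}$ and $L_j=H$. Let $p$ be the first cosine mode in $x_i$, constant in the other variables and of unit norm. Its eigenvalue $t$ satisfies $t\le\pi^2/L_{\max}^2$. The vector $E_j^{-1}{\bf 1}$ consists of the cell center values of $x(H-x)/2+h_j^2/8$, and its mean is $(H^2+2h_j^2)/12\le H^2/8$. By (\ref{tensor}),
$$
(S_\alpha p,p)\le t\,(E_j^{-1}p,p)\le tH^2/8,\qquad(\Sb_\alpha p,p)=t/(\alpha+t).
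$$
Hence $\lambda_h(\alpha)\le(\alpha+t)H^2/8\le\pi^2\Theta/64\le\Theta/6$.
\qquad\end{proof}

\section{Examples}
None of the proofs relies on computation, and we report no new experiments. The following examples can be checked by hand.

On the $2\times2$ grid with $h=1$, formula (\ref{tensor}) shows that the eigenvalues on ${\bf P}$ are $(\alpha+2)/(\alpha+4)$, twice, and $(\alpha+4)/(\alpha+6)$. Thus $\beta_h^2=\frac12<\lambda_h(\alpha)$ for $\alpha>0$, and three eigenvalues differ from $1$, as Proposition \ref{prop:red} predicts. On the $16\times16$ and $32\times32$ grids, that proposition gives $59$ and $123$ such eigenvalues. With the zero eigenvalue of the constant pressure added, these are the counts $60$ and $124$ computed in \cite{Cai}.

Consider next a square with square cells and any time step, or any rectangle with $\mu\Delta t/\rho\le H^2/(4\pi^2)$. By Theorems \ref{th:unsteady} and \ref{th:small} and Remark 1, the ratio of the extreme eigenvalues of $\Sb_\alpha^{-1}S_\alpha$ is less than
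$$
1/c_*=\frac{2\pi}{\pi-2}=5.503\ldots.
$$
The preconditioned conjugate gradient method for the pressure therefore reduces the energy norm of the error by a factor of at most $2(0.403)^k$ in $k$ steps. The iteration matrix $I-P_1^{-1}M$ has spectral radius less than $\frac12+\frac1\pi$. By Lemma \ref{lem:limit}, this number is approached under mesh refinement.

\section{Concluding Remarks}
For the MAC scheme on a rectangle, the steady problem gives the smallest eigenvalue among all time steps. With square cells, the continuous inf-sup constant is a strict lower bound for the discrete one and is its limit. Once $\epsilon\le H/(2\pi)$, the optimal bound is the corner value $\frac12-\frac1\pi$ on every rectangle.

The analysis assumes constant coefficients, Dirichlet conditions on the whole boundary, and exact solves with $A$ and $N$. The comparison with $\beta(\Omega)$ is proved only for square cells in two dimensions. We do not claim that the threshold $H/(2\pi)$ is optimal, nor that $c_*^{\,d-1}$ is optimal for $d\ge3$. Whether $\lambda_h(\alpha)\ge\beta_h^2$ holds in three dimensions is not decided here.

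\end{document}
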